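# Quantum Error Mitigation of Many-Copy and Adaptive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Error Cancellation (PEC) recovers linear properties of an ideal $n$-qubit state from a noisy device at a sampling overhead $\gamma^2$. For an experiment that consumes $m$ copies of the state, the standard overhead is $\gamma^{2m}$. We ask whether this exponential is ever necessary, and find that the answer turns on adaptivity. For classical shadows and for collective measurements, the optimal number of shots is $\Theta([m+(\gamma^2-1)m^2]/\epsilon^2)$ at accuracy $\epsilon$. When each measurement is chosen from earlier outcomes, we show that $O(\gamma^2nm^4/\epsilon^2)$ single-copy shots always suffice. A polynomial dependence on $n$ cannot be avoided, even if the ideal state is pure and only one qubit is noisy: we construct adaptive Pauli measurements whose mitigation needs $\Omega(\min\{\sqrt n/\log^4n,\ \gamma^{2m-2}/\epsilon^2\})$ single-copy shots. Thus $\gamma^{2m}$ is essentially the best overhead that is independent of the number of qubits. As applications, one noisy qubit can make quantum memory exponentially useful for a task that did not need it, while $O(\log n)$ qubits of memory save at most a polynomial number of copies in any state-testing problem.

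## I. Introduction

Near-term and early fault-tolerant quantum computers prepare noisy approximations of the states we wish to study. Quantum error mitigation removes the resulting bias at the price of additional circuit repetitions [1]. In Probabilistic Error Cancellation (PEC) the price of one expected value is a factor $\gamma^2$, where $\gamma=\|g\|_1$ is the norm of a quasiprobability decomposition [2]. Jnane, Steinberg, Cai, Nguyen and Koczor combined PEC with classical shadows [3] and showed that the same factor covers many linear properties at once [4]. This factor depends on the noise but not directly on the number $n$ of qubits.

Many experiments, however, are not linear in the state. A Rényi moment $\mathrm{Tr}[\rho^m]$ involves $m$ copies, and so does any procedure that makes $m$ measurements and then takes a decision. Such procedures can gain greatly by choosing each basis from the earlier outcomes [5,6]. Applying PEC to each copy multiplies $m$ random signs and costs $\gamma^{2m}$. This is the overhead obtained for degree-$m$ properties in Theorem 3 of Ref. [4].

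Several earlier works bear on this exponential. First, Zhao et al. [7] optimise the recovery of $\mathrm{Tr}[\rho^m]$ from blocks of $m$ noisy copies. For depolarising noise they lower the base of the exponential. Second, PEC has been formulated for circuits with feed-forward, where the weights again multiply along a trajectory [8]. Third, Harada et al. [9] replace the product of overheads in circuit cutting by a polynomial in the number of cuts and in the dimension of the cut wires. Their bound does not give a polynomial cost here, because an adaptive experiment passes on a classical record with exponentially many values. Finally, known lower bounds for error mitigation [10,11] come from the loss of distinguishability in a noisy circuit, and they hold equally for collective measurements.

In the present work we ask the following question. *If an experiment works with $m$ ideal copies, how many noisy shots are needed to predict its result?* Our worst-case answers, at additive accuracy $\epsilon$, are as follows.

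| Ideal experiment | Mitigated estimator | Number of shots |
|---|---|---|
| fixed single-copy measurement (shadows) | the same measurement | $\Theta([m+(\gamma^2-1)m^2]/\epsilon^2)$ |
| arbitrary | collective | $\Theta([m+(\gamma^2-1)m^2]/\epsilon^2)$ |
| adaptive single-copy | single-copy | $O(\gamma^2nm^4/\epsilon^2)$ and $\Omega(\min\{\sqrt n/\log^4n,\ \gamma^{2m-2}/\epsilon^2\})$ |

The upper bounds in the first two rows follow from a sharper analysis of the estimator of Ref. [4]. The last row is our main result. It shows that (a) every adaptive experiment can be mitigated with polynomially many shots and no quantum memory, and (b) no overhead can be both polynomial in $m$ and independent of $n$. We are not aware of an earlier result of either kind.

Section II fixes the model. Section III treats shadows and collective measurements, and Section IV treats adaptive measurements. Section V gives applications to quantum memory and Section VI concludes. The proofs are in the appendices.

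## II. Preliminaries: PEC shots and measurement protocols

### A. Probabilistic error cancellation

Throughout, $\rho$ denotes the ideal $n$-qubit state. It may be mixed, for example when it describes a subsystem.

**Definition 1.** Let $\rho=\sum_kg_k\rho_k$, where the $g_k$ are real and the $\rho_k$ are states that the device can prepare. Put $\gamma=\sum_k|g_k|$. A *PEC shot* draws $k$ with probability $|g_k|/\gamma$ and returns the state $\rho_k$ and the sign $s=\mathrm{sign}(g_k)$. We write $\omega=\mathbb E[\rho_k]$.

We use only the two consequences
$$\mathbb E[\gamma s\rho_k]=\rho,\qquad \rho\le\gamma\omega. \tag{1}$$

As usual for lower bounds [10,11], the estimator does not know how $\rho$ is prepared and receives copies of $\mathcal N(\rho)$ for a known channel $\mathcal N$. We need only a bit flip on the first qubit,
$$\mathcal N_p(\rho)=(1-p)\rho+pX_1\rho X_1,\qquad 0\le p<\tfrac12,\qquad \gamma=\frac1{1-2p}. \tag{2}$$
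Its inverse is $\sigma\mapsto\gamma(1-p)\sigma-\gamma pX_1\sigma X_1$. One noisy copy therefore yields one PEC shot of norm $\gamma$. Our lower bounds hold whether or not the estimator uses its copies in this way.

### B. Measurement protocols

**Definition 2.** An *$m$-copy protocol with $q$ qubits of memory* receives copies one at a time. It keeps an unlimited classical record $x$ and a $q$-qubit memory, initially in the state $|0\rangle$. On each copy it applies an instrument $\{\mathcal I_{y|x}\}_y$, which maps the memory and the copy to the memory, and appends the outcome $y$ to $x$. Finally it outputs a score $\varphi(x)\in[-1,1]$. Its *value* $f(\rho)$ is the expected score on $\rho^{\otimes m}$.

This is the bounded-memory model of Ref. [12], with finite outcome sets. We call a protocol or an estimator *single-copy* if $q=0$. It may then apply an arbitrary, adaptively chosen POVM to each copy.

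Every value has the form $f(\rho)=\mathrm{Tr}[F\rho^{\otimes m}]$, with $F$ Hermitian, invariant under permutations of the copies, and of operator norm $\|F\|\le1$. Unless stated otherwise, *accuracy $\epsilon$* means additive error at most $\epsilon\le1$ with probability at least $2/3$.

## III. Error cancelled nonlinear properties

### A. Details of the estimator

Given $N\ge m$ PEC shots with signs $s_1,\dots,s_N$, we measure the signed U-statistic
$$U=\binom Nm^{-1}\sum_{|S|=m}\gamma^m\Big(\prod_{i\in S}s_i\Big)F_S, \tag{3}$$
where $F_S$ is $F$ acting on the shots in $S$. Without the weights this is the quantum U-statistic of Ref. [13]; see also Refs. [14,15].

Classical shadows are a special case. Measuring every shot with a fixed POVM turns Definition 1 into a decomposition of the outcome distribution, with the same $\gamma$. The operator $F$ is then a symmetric function of $m$ outcomes, and $U$ is computed classically. For the function $\mathrm{Tr}[A\,\hat\rho_{l_1}\otimes\cdots\otimes\hat\rho_{l_m}]$ of the snapshots $\hat\rho_l$, Eq. (3) is exactly the estimator of Ref. [4].

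### B. Rigorous performance guarantees

Let $F_k=\mathrm{Tr}_{k+1,\dots,m}[F(I\otimes\rho^{\otimes(m-k)})]$ and $V=\max_{1\le k\le m}\mathrm{Tr}[F_k^2\,\omega^{\otimes k}]$. For shadows, $V$ is at most the largest of the shadow-norm constants $\|\Gamma\|_\infty$ used in Ref. [4].

**Theorem 1 (variance of nonlinear properties).** *The estimator $U$ is unbiased. For every permutation-invariant Hermitian $F$,*
$$\mathrm{Var}[U]\le V\big(e^{\gamma^2m^2/N}-1\big). \tag{4}$$
*If $\|F\|\le1$, then also*
$$\mathrm{Var}[U]\le\frac{2m}N+e^{(\gamma^2-1)m^2/N}-1. \tag{5}$$
*Accuracy $\epsilon$ therefore needs $O(\gamma^2m^2(1+V/\epsilon^2))$ shots in general, and $O([m+(\gamma^2-1)m^2]/\epsilon^2)$ shots when $\|F\|\le1$.*

So the factor $\gamma^{2m}$ of Ref. [4] can be replaced by $\gamma^2$ without changing the experiment or its post-processing. Two subsets that share $k$ shots contribute a factor $\gamma^{2k}$, which Ref. [4] bounds by $\gamma^{2m}$, but large overlaps are rare. For shadows, a median of means handles $M$ properties with failure probability $\delta$ at the usual extra factor $\log(M/\delta)$.

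The quadratic dependence on $m$ is necessary.

**Theorem 2 (optimality).** *Let $m\ge2$ and $\epsilon\le1/20$. Estimating $\mathrm{Tr}[\rho^m]$ to accuracy $\epsilon$ for all diagonal single-qubit states requires $\Omega([m+(\gamma^2-1)m^2]/\epsilon^2)$ copies of $\mathcal N_p(\rho)$, even with collective measurements.*

For these states $\mathrm{Tr}[\rho^m]$ is the probability that $m$ standard-basis outcomes all agree. Theorem 2 thus applies to both of the first two rows of the table. Both theorems are proved in Appendix A.

## IV. Error cancelled adaptive measurements

Equation (3) works by reusing each shot in many subsets. In an adaptive experiment a shot is measured in a basis chosen for one particular record, and it may say nothing about any other record. The obvious single-copy method runs the protocol on PEC shots and weights its score by $\gamma^m\prod_is_i$. This takes $O(m\gamma^{2m}/\epsilon^2)$ shots.

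### A. Details of the protocol

We remove the signs after every step instead of letting them multiply. The ideal distribution of records is too large to learn. However, we only need a distribution that has the same effect on the rest of the protocol.

Fix a protocol from Definition 2, put $Q=2^q$, and allow $M$ scores $\varphi_1,\dots,\varphi_M$ with values $f_1,\dots,f_M$. To a record $x$ of length $t$ we attach a Hermitian operator $F_x$. It acts on the memory, on copies $t+1,\dots,m$ and on an $M$-dimensional label:
$$F_x=I\otimes\mathrm{diag}(\varphi_1(x),\dots,\varphi_M(x))\quad(t=m),\qquad F_x=\sum_y(\mathcal I_{y|x}^\dagger\otimes\mathrm{id})(F_{xy})\quad(t<m). \tag{6}$$
These operators do not depend on $\rho$.

An *ensemble* at time $t$ is a family $\mu=(\mu_x)_{|x|=t}$ of positive memory operators whose traces sum to one. For $q=0$ it is a probability distribution over records. Its effect on the rest of the protocol is
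$$A(\mu)=\sum_x\mathrm{Tr}_{\rm mem}[\mu_xF_x].$$

**Algorithm 1 (projected PEC).** Let $\mu^{(0)}$ consist of the empty record and the memory state $|0\rangle$. For $t=0,\dots,m-1$, do the following.

1. Draw $x$ with probability $\mathrm{Tr}\,\mu^{(t)}_x$, and prepare the memory in the normalised state $\mu^{(t)}_x/\mathrm{Tr}\,\mu^{(t)}_x$.
2. Take one PEC shot, with sign $s$. Apply the instrument for $x$ and obtain the outcome $y$.
3. Measure the memory in a uniformly random Clifford basis. From the observed vector $v$, form $\hat\tau=(Q+1)|v\rangle\langle v|-I$ and $X=\gamma s\,\mathrm{Tr}_{\rm mem}[\hat\tau F_{xy}]$. For $q=0$ this is just $X=\gamma sF_{xy}$.
4. Repeat steps 1–3 independently $N_{\rm batch}$ times, and let $\bar X$ be the mean of the results.
5. Let $\mu^{(t+1)}$ be an ensemble at time $t+1$ that minimises $\|A(\mu)-\bar X\|$.

Output the diagonal of $A(\mu^{(m)})$. ∎

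The memory is prepared in a known state and measured within the same shot. Steps 1–3 therefore amount to a POVM on one noisy copy, and Algorithm 1 is a single-copy estimator for every $q$.

### B. Rigorous performance guarantees

**Theorem 3 (adaptive mitigation).** *For every $m$-copy protocol with $q$ qubits of memory, Algorithm 1 estimates $f_1(\rho),\dots,f_M(\rho)$ simultaneously to error $\epsilon$, with probability at least $1-\delta$, from*
$$N=O\!\left(2^q\gamma^2m^3\epsilon^{-2}\,[\,nm+\log(M/\delta)\,]\right) \tag{7}$$
*PEC shots, each measured separately.*

The proof is in Appendix B. The factor $nm$ is the logarithm of the dimension of the copies not yet measured. It might look like an artefact of matrix concentration, since it is present even when only one qubit is noisy. We show next that a polynomial in $n$ must appear.

### C. Dependence on the number of qubits

**Theorem 4 (the price of adaptivity).** *There is an $n_0$ such that the following holds for all $n\ge n_0$ and $2\le m\le n^{1/5}$. There is an $m$-copy protocol on $n$ qubits that uses only single-qubit Pauli measurements, with the bases for each copy chosen from the outcomes on earlier copies. For all $p\in[0,1/2)$ and $\epsilon\le1/4$, every single-copy estimator that finds its value to accuracy $\epsilon$ for all pure $\rho$ uses*
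$$N\ge\min\left\{\frac{\sqrt n}{\log_2^4n},\ \frac{\gamma^{2m-2}}{100\,\epsilon^2}\right\} \tag{8}$$
*copies of $\mathcal N_p(\rho)$.*

Letting $n$ grow, the best guarantee that is independent of $n$ lies between $\Omega(\gamma^{2m-2}/\epsilon^2)$ and $O(m\gamma^{2m}/\epsilon^2)$.

The construction hides the answer at the root of a tree. Each copy lets the experimenter attach one new child to a vertex of their choice and learn the parity of the two hidden labels. Only at depth $m-1$ is there direct information about a label. Without noise one walks straight down and adds up the parities. With noise, each edge reduces the information about the root by a factor $\gamma^2$, however the tree is explored.

The difficulty is to force each copy to serve *one* parent only, since otherwise Eq. (3) would apply. We achieve this with conjugate coding. The data needed to interpret a measurement on one copy can be unlocked only on a different copy, and by then the choice of parent has been made. Appendix C gives the full proof.

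## V. Applications

### A. A quantum memory advantage created by noise

Noise can destroy the advantage of joint measurements over single-copy ones [16]. Our results show that a single noisy qubit can also create such an advantage.

**Corollary 1.** *Fix $p\in(0,1/2)$ and $\epsilon=1/4$. There is a property of pure $n$-qubit states that can be estimated*

- *from $O(\log n)$ ideal copies by adaptive single-qubit Pauli measurements,*
- *from $O(\log^2n)$ copies of $\mathcal N_p(\rho)$ by a collective measurement,*

*whereas its single-copy complexity on $\mathcal N_p(\rho)$ lies between $\Omega(\sqrt n/\log^4n)$ and $O(n\log^4n)$.*

*Proof.* Take $m=1+\lceil\log n/(4\log\gamma)\rceil$ in Theorem 4, so that $\gamma^{2m-2}\ge\sqrt n$. The ideal bound follows by repeating the protocol $O(1)$ times. The other upper bounds are Theorems 1 and 3. ∎

### B. Removing a small quantum memory

Theorem 3 is informative even without noise. Setting $\gamma=1$ and estimating the acceptance probability of a tester gives the following.

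**Corollary 2.** *If a testing problem for $n$-qubit states is solved with $m$ copies and $q$ qubits of persistent memory, then it is solved with $O(2^qnm^4)$ copies and no quantum memory. Hence every single-copy lower bound $N_0$ implies the lower bound $\Omega\big((N_0/(2^qn))^{1/4}\big)$ for $q$ qubits of memory.*

Cutting the memory wire after each copy in the standard way would cost $2^{O(qm)}$. Lower bounds against persistent memory have been proved for particular problems by dedicated arguments [12,17,18]. These are typically sharper where they apply, but Corollary 2 covers every testing problem.

The factor $2^q$ cannot be replaced by $2^{cq}$ with $c<1$. Detecting an unknown Pauli string with constant expected value takes $O(n)$ copies when $q=n$, and $\Omega(2^n)$ copies when $q=0$ [12].

## VI. Discussion and Conclusion

We have determined when mitigating an $m$-copy experiment costs $\gamma^{2m}$. For classical shadows and collective measurements it never does, and the optimal cost is quadratic in both $\gamma$ and $m$. For adaptive single-copy measurements the exponential can always be exchanged for a factor linear in the number of qubits. It is unavoidable, up to a factor $m\gamma^2$, when the number of qubits is sufficiently large.

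These are statements about the number of shots needed to predict expected scores, and $\gamma$ itself still grows exponentially with the number of noisy gates. For shadows with $\|F\|\le1$, averaging $O(\gamma^{2m}/\epsilon^2)$ random terms of Eq. (3) adds variance $O(\epsilon^2)$, so the exponential moves from the quantum device to classical post-processing. Step 5 of Algorithm 1 is a semidefinite program of exponential size in general. The states behind Theorem 4 are designed for the proof, and we do not claim that they can be prepared efficiently.

Two polynomial gaps remain in the adaptive case: between $\sqrt n$ and $n$, and between $m^2$ and $m^4$. It would also be useful to identify adaptive protocols for which the projection step can be computed efficiently.

## Appendix A: Proofs for nonlinear properties

### 1. Variance bounds (Theorem 1)

By Eq. (1), every term of Eq. (3) has mean $f=f(\rho)$. Now expand $\mathbb E[U^2]$ over pairs of subsets $S,T$. A shot in exactly one of them averages to $\rho$, and a shot in both averages to $\gamma^2\omega$. On a shot of the first kind only one of $F_S,F_T$ acts, so we can trace it out against $\rho$. A pair with $|S\cap T|=k$ therefore contributes $\mathrm{Tr}[F_k^2(\gamma^2\omega)^{\otimes k}]$, where $F_0=f$. Thus
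$$\mathbb E[U^2]=\mathbb E_J\,\mathrm{Tr}\big[F_J^2(\gamma^2\omega)^{\otimes J}\big], \tag{A1}$$
where $J$ is the overlap of two independent uniform $m$-subsets.

A given set of $j$ indices lies in a uniform $m$-subset with probability at most $(m/N)^j$. Hence $\mathbb E\binom Jj\le\binom mj(m/N)^j$, and for $a\ge0$,
$$\mathbb E(1+a)^J\le(1+am/N)^m\le e^{am^2/N}. \tag{A2}$$
The term $J=0$ of Eq. (A1) is at most $f^2$. For $J\ge1$ we use $\gamma^{2J}\le(1+\gamma^2)^J-1$. This proves Eq. (4).

Now let $\|F\|\le1$, so that $\|F_k\|\le1$. By Eq. (1), the operator $(\gamma^2\omega)^{\otimes k}-\rho^{\otimes k}$ is positive, and its trace is $\gamma^{2k}-1$. Therefore
$$\mathrm{Var}[U]\le\mathrm{Var}[U_0]+\mathbb E\gamma^{2J}-1,$$
where $U_0$ is the unweighted U-statistic on $\rho^{\otimes N}$. The operator $U_0$ is an average, over permutations of the copies, of the mean of $F$ on $\lfloor N/m\rfloor$ disjoint blocks. Variance is convex in the observable, so $\mathrm{Var}[U_0]\le1/\lfloor N/m\rfloor\le2m/N$. Equation (A2) now gives Eq. (5). The shot counts follow from Chebyshev's inequality. ∎

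### 2. Optimality (Theorem 2)

Let $\rho_x=\mathrm{diag}(1-x,x)$, and take $x_0=1/(4m)$ and $x_1=x_0+5\epsilon/m\le1/(2m)$. On $[x_0,x_1]$,
$$-\frac{d}{dx}\mathrm{Tr}[\rho_x^m]=m\big[(1-x)^{m-1}-x^{m-1}\big]\ge m(1-mx)\ge\frac m2.$$
The two moments differ by at least $5\epsilon/2$, so an estimator distinguishes the two states with probability at least $2/3$.

The noisy copies are classical bits with means $y_i=p+x_i/\gamma$. Their relative entropy is at most
$$\frac{(y_1-y_0)^2}{y_0(1-y_0)}=\frac{25\epsilon^2/m^2}{(\gamma^2-1)/4+x_0(1-x_0)}\le\frac{134\,\epsilon^2}{m+(\gamma^2-1)m^2}.$$
By Pinsker's inequality, $N$ times this quantity is at least $2/9$. ∎

## Appendix B: Analysis of projected PEC (Theorem 3)

The maps $\mathcal I^\dagger_{y|x}$ are completely positive and their sum over $y$ is unital. Backward induction in Eq. (6) therefore gives $\|F_x\|\le1$.

**Mean of one sample.** Fix $t$ and condition on $\mu=\mu^{(t)}$. Let $\mu^+_{xy}=\mathcal I_{y|x}(\mu_x\otimes\rho)$ be the result of one ideal step. Since $\rho$ is a state, $\mu^+$ is an ensemble. The snapshot $\hat\tau$ is an unbiased estimator of the memory state [3]. Together with Eq. (1), this gives $\mathbb EX=A(\mu^+)$.

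**Size of one sample.** The trace norm of $\hat\tau$ is $2Q-1$, so $\|X-\mathbb EX\|\le2Q\gamma$.

For the second moment, condition on everything before step 3 and let $\sigma$ be the state of the memory. Write $F_{xy}=I\otimes F'+F''$, with $\|F'\|\le1$ and $\mathrm{Tr}_{\rm mem}F''=0$. Then
$$X=\gamma s\big(F'+(Q+1)\langle v|F''|v\rangle\big).$$
The vector $v$ has density $Q\langle v|\sigma|v\rangle$ relative to the uniform distribution on stabiliser states. That distribution is a 3-design [19]: its average of $|v\rangle\langle v|^{\otimes3}$ is the sum of the six permutation operators divided by $Q(Q+1)(Q+2)$. Three of the six terms contain $\mathrm{Tr}_{\rm mem}F''$ and vanish, which leaves
$$\mathbb E\,\langle v|F''|v\rangle^2=\frac{\mathrm{Tr}_{\rm mem}[F''^2]+\mathrm{Tr}_{\rm mem}[\sigma F''^2]+\mathrm{Tr}_{\rm mem}[F''\sigma F'']}{(Q+1)(Q+2)}.$$
As $\sigma\le I$, each term of the numerator is at most
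$$\mathrm{Tr}_{\rm mem}[F''^2]=\mathrm{Tr}_{\rm mem}[F_{xy}^2]-QF'^2\le QI.$$
Using $(Y+Z)^2\le2Y^2+2Z^2$ for Hermitian $Y,Z$, we obtain $\mathbb EX^2\le\gamma^2(2+6Q)I\le8Q\gamma^2I$.

**Concentration.** We use the matrix Bernstein inequality [20]. If $Z_1,\dots,Z_r$ are independent centred Hermitian matrices of dimension $\Delta$, with $\|Z_i\|\le a$ and $\|\mathbb EZ_i^2\|\le b$, then
$$\Pr\Big[\Big\|\frac1r\sum_iZ_i\Big\|>\eta\Big]\le2\Delta\exp\Big(-\frac{r\eta^2}{2b+2a\eta/3}\Big).$$
Here $\Delta\le M2^{nm}$. Take $\eta=\epsilon/(2m)$ and
$$N_{\rm batch}=\big\lceil72\,Q\gamma^2m^2\epsilon^{-2}\ln(2mM2^{nm}/\delta)\big\rceil.$$
Then $\|\bar X-A(\mu^+)\|\le\eta$ except with probability $\delta/m$. Because $\mu^+$ is a candidate in step 5, on this event
$$\|A(\mu^{(t+1)})-A(\mu^+)\|\le2\eta. \tag{B1}$$
Concentration followed by projection onto physical states is also the pattern of projected least-squares tomography [21].

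**Accumulation of errors.** As in Ref. [9], the errors of the individual steps add. Define
$$\Phi_t(Y)=\mathrm{Tr}_{t+1,\dots,m}[\rho^{\otimes(m-t)}Y],$$
which does not increase the operator norm. Equation (6) gives
$$\Phi_{t+1}(A(\mu^+))=\Phi_t(A(\mu)),\qquad\Phi_0(A(\mu^{(0)}))=\mathrm{diag}(f_1(\rho),\dots,f_M(\rho)).$$
With probability at least $1-\delta$, Eq. (B1) holds at all $m$ steps. Then $\Phi_t(A(\mu^{(t)}))$ moves by at most $2\eta$ per step. The output $A(\mu^{(m)})=\Phi_m(A(\mu^{(m)}))$ has error at most $2m\eta=\epsilon$, and the number of shots is $mN_{\rm batch}$. ∎

## Appendix C: The price of adaptivity (Theorem 4)

In this appendix $\log$ is to base 2, distances are total variation distances, and bit strings are added modulo 2. Asymptotic statements refer to $n\to\infty$ and are uniform in $m,p,\epsilon$. Put
$$h=m-1,\qquad\theta=1/\gamma,\qquad\beta=2\epsilon,\qquad B=\lceil\sqrt n/\log^4n\rceil,$$
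$$\ell=\lceil4\log B\rceil,\qquad D=2B+1,\qquad d=2D\ell,\qquad w=6\ell^2(d+1).$$
For large $n$ we have $m^2\le B$.

We prove that an estimator with $N\le B$ copies has $N\ge\gamma^{2h}/(100\epsilon^2)$. We may assume $\epsilon\ge1/B$, since the case $\epsilon=1/B$ already forces $N>B$ for all smaller $\epsilon$.

### 1. Adaptive exploration of a noisy tree

Consider a finite rooted tree whose leaves all have depth $h$. The root has a spin $s=\pm1$. Every other spin is its parent's spin times an independent sign. This sign has mean $\theta\in(0,1]$ at internal vertices and mean $\theta'\in(0,1)$ at leaves. A strategy reads leaf spins one at a time, choosing adaptively. Let $T$ be the number of leaves read, and let $\mathsf P_s$ be the law of the transcript.

The next lemma is an adaptive counterpart of the information bound of Evans, Kenyon, Peres and Schulman [22].

**Lemma 1.** *The relative entropy, in nats, satisfies*
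$$\mathrm{KL}(\mathsf P_s\|\mathsf P_{-s})\le c_h\,\mathbb E_sT,\qquad c_h=2\theta^{2(h-1)}\,\theta'\operatorname{artanh}\theta'.$$

*Proof.* We may take $s=+$ and, by conditioning on its coins, a deterministic strategy. For $h=1$ the leaves are independent given the root. Each contributes $c_1$ by the chain rule.

Let $h>1$. For a child $c$ of the root, let $l_{c,\pm}$ be the probability, given that $c$ has spin $\pm$, that the leaves read below $c$ take their observed values. Put
$$u_c=\frac{l_{c,+}-l_{c,-}}{l_{c,+}+l_{c,-}}\in(-1,1).$$
A transcript occurs exactly when the leaves it reads take the values it lists. Its likelihood ratio is therefore $\prod_c(1+\theta u_c)/(1-\theta u_c)$, and
$$\mathrm{KL}(\mathsf P_+\|\mathsf P_-)=\sum_c\mathbb E_+[2\operatorname{artanh}(\theta u_c)]. \tag{C1}$$

Fix $c$, write $u=u_c$, and condition on all spins outside the subtree of $c$. The strategy then induces a deterministic strategy on this subtree. Let $\mathsf Q_\pm$ be the laws of its transcript given the spin of $c$, and let $\mathsf Q$ be their average. Then $\mathsf Q_\pm=(1\pm u)\mathsf Q$ and $\mathbb E_{\mathsf Q}u=0$. The actual conditional law is $(1+\theta u)\mathsf Q$.

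The power series of $\operatorname{artanh}$ gives
$$\theta^2(\theta+u)\operatorname{artanh}u-(1+\theta u)\operatorname{artanh}(\theta u)=(\theta^3-\theta)u+\sum_{k\ge1}\theta^2(1-\theta^{2k})u^{2k+2}\Big(\frac1{2k+1}+\frac{\theta u}{2k+3}\Big).$$
Every term of the sum is nonnegative, and the linear term has mean zero under $\mathsf Q$. Hence
$$\begin{aligned}
2\,\mathbb E_{\mathsf Q}[(1+\theta u)\operatorname{artanh}(\theta u)]&\le2\theta^2\,\mathbb E_{\mathsf Q}[(\theta+u)\operatorname{artanh}u]\\
&=\theta^2\Big[\tfrac{1+\theta}2\mathrm{KL}(\mathsf Q_+\|\mathsf Q_-)+\tfrac{1-\theta}2\mathrm{KL}(\mathsf Q_-\|\mathsf Q_+)\Big].
\end{aligned}$$
By induction, this is at most $\theta^2c_{h-1}=c_h$ times the conditional expected number of leaves read below $c$. Averaging over the conditioning and summing in Eq. (C1) proves the claim. ∎

### 2. A token that answers one query

Identify the field $\mathbb F=\mathbb F_{2^\ell}$ linearly with the $\ell$-bit strings, and let $\mathrm{bit}(v)$ be the first bit of $v$. We call the elements of $\mathbb F$ *vertices* and write $v=(t,u)$. The *level* $t$ is the integer formed by the first $\lceil\log m\rceil$ bits, and the *name* $u$ is the rest. There are fewer than $2m\le D$ levels and at least $B^3$ names.

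Let $\pi(t,u)=(t,0)$. For polynomials $P,G$ over $\mathbb F$ of degree less than $D$, define
$$\phi(v)=\mathrm{bit}\big(P(v)+G(\pi v)\big).$$
We first reduce one evaluation of $\phi$ to $\ell$ binary choices, by techniques from oblivious polynomial evaluation [23].

**Lemma 2.** *Given $P,G$, one can sample $d$-bit strings $T_{i,c}$, for $1\le i\le\ell$ and $c\in\{0,1\}$, with the following property. For each $v$, the tuple $(T_{i,v_i})_i$ is uniform subject to the single condition $\Lambda_v(\sum_iT_{i,v_i})=\phi(v)$. Here $\Lambda_v$ is a linear functional that does not depend on $P,G$.*

*Proof.* Let $P_j,G_j$ be the coefficients of the polynomials. Draw $r_j,r'_j\in\mathbb F$ for $0\le j<D$, uniformly subject to $\mathrm{bit}(r_0+r_0')=0$, and set $r_D=r'_D=0$. Define $\mathbf a(v)=(a,a')\in\mathbb F^{2D}$ and $\Lambda_v$ by
$$a_j=P_j+r_j+vr_{j+1},\qquad a'_j=G_j+r'_j+(\pi v)r'_{j+1},$$
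$$\Lambda_v(a,a')=\mathrm{bit}\Big(\sum_ja_jv^j+\sum_ja'_j(\pi v)^j\Big).$$
The two sums telescope to $P(v)+r_0$ and $G(\pi v)+r'_0$. For fixed $v$, the map $(r,r')\mapsto(a,a')$ is a triangular bijection of $\mathbb F^{2D}$. So $\mathbf a(v)$ is uniform subject to $\Lambda_v(\mathbf a(v))=\phi(v)$.

The map $v\mapsto\mathbf a(v)$ is affine over $\mathbb F_2$, say $\mathbf a(v)=\mathbf a(0)+\sum_iv_i\mathbf d_i$. Choose the $T_{i,0}$ uniformly subject to $\sum_iT_{i,0}=\mathbf a(0)$, and put $T_{i,1}=T_{i,0}+\mathbf d_i$. Then $(T_{i,v_i})_i$ is uniform subject to having sum $\mathbf a(v)$. ∎

We enforce the binary choices with a block version of oblivious transfer in the bounded-quantum-storage model [24].

A *token* for $\phi$ consists of $\ell$ groups, each containing $\ell$ blocks of $w$ qubits. For each block $j$, draw independently and uniformly:

- a string $x_j\in\{0,1\}^w$;
- a basis bit $\alpha_j$;
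- a hash function $H_j$, which multiplies by a random element of $\mathbb F_{2^w}$ and keeps the first $d$ bits.

Block $j$ holds $x_j$ in the $Z$ basis if $\alpha_j=0$, and in the $X$ basis if $\alpha_j=1$. Put $y_j=H_j(x_j)$ and
$$C_{i,c}=T_{i,c}+\sum_{j\in\text{group }i,\ \alpha_j=c}y_j.$$
The *opening* of the token is the classical string $\kappa=(\alpha,H,C)$. Its length is $\lambda=O(B\ell^5)$.

Suppose one measures every qubit of group $i$ in basis $v_i$ and later learns $\kappa$. One can then compute each $T_{i,v_i}$, and hence $\phi(v)$. No other measurement gives more.

**Lemma 3.** *For every POVM on a token there is a classical simulator, not depending on $P,G$, that evaluates $\phi$ at one vertex and has the following property. For all $P,G$, its output is within distance $O(B^{-2})$ of the joint law of the POVM outcome $o$ and the opening $\kappa$.*

*Proof.* Let $E_o$ be the effects of the POVM. The outcome $o$ is independent of $\alpha$. Given $(o,\alpha)$, the strings $x_j$ are distributed as the results of measuring the state $E_o/\mathrm{Tr}E_o$ in the bases $\alpha$. Imagine performing these measurements block by block.

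Given $(o,\alpha_{<j},x_{<j})$, let $p_0,p_1$ be the outcome distributions of block $j$ in the two bases. Call the block *light* if $p_{\alpha_j}(x_j)\le2^{-w/3}$, and let $\mathcal L$ be the set of light blocks.

*Every group contains a light block with high probability.* In each basis $c$, at most $2^{w/3}$ outcomes have probability above $2^{-w/3}$. Let $\Pi_c$ project onto them. The two bases are mutually unbiased, so the Hilbert–Schmidt norm gives $\|\Pi_0\Pi_1\|\le2^{-w/6}$. The bit $\alpha_j$ is uniform given the conditioning. Block $j$ thus fails to be light with conditional probability at most
$$\tfrac12\|\Pi_0+\Pi_1\|\le\tfrac12\big(1+\|\Pi_0\Pi_1\|\big)\le\tfrac23.$$
Some group has no light block with probability at most $\ell(2/3)^\ell=O(B^{-2})$.

*The hash values of light blocks are nearly uniform.* Fix $j$ and let $Y=(o,\alpha,\mathcal L,(H_k,y_k)_{k\ne j})$. Given $(o,\alpha,x_{<j},(H_k)_{k\ne j})$, the law of $x_j$ is $p_{\alpha_j}$, because later bases do not affect earlier outcomes. For any guess based on these variables, the probability that it equals $x_j$ and that $j\in\mathcal L$ is at most $2^{-w/3}$. The remaining part $(\mathcal L,(y_k)_{k\ne j})$ of $Y$ has at most $2^{\ell^2+(\ell^2-1)d}$ values. A union bound over these values shows that every guess $\hat x(Y)$ satisfies
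$$\Pr[\hat x(Y)=x_j,\ j\in\mathcal L]\le2^{\ell^2+(\ell^2-1)d-w/3}.$$

We now use the leftover hash lemma [25]. If $H$ is a two-universal hash to $d$ bits, independent of $(x,Y)$, and $x$ can be guessed from $Y$ with probability at most $g$, then $(H(x),H,Y)$ is within distance $\frac12\sqrt{2^dg}$ of $(\text{uniform},H,Y)$.

Let $\mathcal R_j$ be the stochastic map on $(o,\alpha,\mathcal L,H,y)$ that replaces $y_j$ by a uniform string when $j\in\mathcal L$. Apply the lemma conditionally on $j\in\mathcal L$. It shows that $\mathcal R_j$ moves the true law by at most
$$2^{(\ell^2(d+1)-w/3)/2}\le2^{-B}.$$
Stochastic maps do not increase distance, so the composition of all the $\mathcal R_j$ moves the true law by at most $\ell^22^{-B}$.

*The simulator.* It samples $(o,\alpha,\mathcal L,H,y)$ from this modified law, which does not involve $P,G$. It stops if some group has no light block. Otherwise it sets $v_i=1-\alpha_j$, where $j$ is the first light block of group $i$.

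In the modified law, that block's uniform string $y_j$ enters $(o,\kappa)$ only through $C_{i,1-v_i}$. The strings $C_{i,1-v_i}$ are therefore uniform and independent of the rest of the output, and the simulator draws them at random. The vertex $v$ is independent of the strings $T_{i,c}$. So the simulator can evaluate $\phi(v)$, sample $(T_{i,v_i})_i$ by Lemma 2, and compute each $C_{i,v_i}$. ∎

### 3. Locks and purification

The next two lemmas use standard single-copy arguments, as in Ref. [12]. A *lock* with *key* $K$ that holds the bit $c$ is the $2\ell$-qubit state $(I+(-1)^cK)/4^\ell$, where $K$ is a non-identity Pauli string. Given $K$, single-qubit Pauli measurements reveal $c$ with certainty.

**Lemma 4.** *Fix $c$ and a POVM, and let $K$ be uniform. Replacing the lock by the maximally mixed state changes the joint law of $K$ and the outcome by at most $2^{-\ell}$.*

*Proof.* Put $\Delta=4^\ell$. Every effect $E$ satisfies
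$$\sum_{K\ne I}\mathrm{Tr}[EK]^2=\Delta\,\mathrm{Tr}[E^2]-(\mathrm{Tr}E)^2\le(\Delta-1)(\mathrm{Tr}E)^2.$$
Hence $\mathbb E_K|\mathrm{Tr}[EK]|\le\mathrm{Tr}E/\sqrt{\Delta+1}$. The distance is $\frac1{2\Delta}\sum_E\mathbb E_K|\mathrm{Tr}[EK]|\le\Delta^{-1/2}$. ∎

**Lemma 5.** *For every state $\Sigma$ there is a random pure state $\psi$ with the following property. For every single-copy strategy on at most $B$ copies, the transcript law on $\psi$, averaged over $\psi$, is within distance $B^2\|\Sigma\|$ of the transcript law on $\Sigma$.*

*Proof.* We may assume that the strategy is deterministic, uses exactly $B$ copies, and has rank-one effects. Let $\xi$ be a circularly symmetric complex Gaussian vector with covariance $\Sigma$. Reweight its law by $\|\xi\|^{2B}/Z$, where $Z=\mathbb E\|\xi\|^{2B}$, and put $\psi=\xi/\|\xi\|$.

By Wick's formula, a transcript with effects $|e_j\rangle\langle e_j|$ has probability
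$$Z^{-1}\operatorname{per}\big[\langle e_j|\Sigma|e_k\rangle\big]_{j,k}\ge Z^{-1}\prod_j\langle e_j|\Sigma|e_j\rangle.$$
Here we used that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries [26]. The distance is therefore at most $1-1/Z\le\ln Z$.

Wick's formula also expresses $Z$ as a sum over permutations of $B$ elements, in which a cycle of length $k$ contributes a factor $\mathrm{Tr}\,\Sigma^k\le\|\Sigma\|^{k-1}$. Thus $Z\le\prod_{j<B}(1+j\|\Sigma\|)$, and $\ln Z\le B^2\|\Sigma\|$. ∎

### 4. The hard states and the ideal protocol

**The secret.** The following data are drawn once and are common to all copies.

- A uniform polynomial $P$ of degree less than $D$. It defines the labels $z(v)=\mathrm{bit}(P(v))$, which are uniform and $D$-wise independent.
- $L=B\ell$ *lockers*. Locker $a$ has a uniform content $W_a\in\{0,1\}^\lambda$ and $\lambda$ independent uniform keys, one for each bit of $W_a$.

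**The state.** Given the secret, $\Sigma$ is the average output of the following procedure.

1. Draw a uniform name $R$, a uniform *flag* bit $b$, and a bit $e'$ with $\mathbb E(-1)^{e'}=\beta$.
2. Put $\chi_t=z(t+1,R)$ for levels $t<h-1$, and $\chi_t=e'$ for all other levels. Interpolate a polynomial $G$ with $\mathrm{bit}(G(t,0))=\chi_t+b$ for every level $t$. Then
$$\phi(t,u)=z(t,u)+\chi_t+b. \tag{C2}$$
3. Prepare a token for $\phi$, with opening $\kappa$.
4. *Select* each locker independently with probability $1/B$.
5. Write $b$ on the first qubit. Output the token. In the standard basis, also output $R$, the indicator bits of the selected lockers, and the masked opening $\kappa+\sum_{a\text{ selected}}W_a$.
6. Output a key register and a lock register for each locker. For a selected locker, these hold its keys in the standard basis and the maximally mixed state. For an unselected locker, they hold zeros and the $\lambda$ locks containing $W_a$.

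This takes $O(L\lambda\ell)=O(B^2\ell^7)\le n/2$ qubits. The remaining qubits are maximally mixed, so $\|\Sigma\|\le2^{-n/2}$.

**The ideal protocol.** Put $R_0=0$. On copy $t=1,\dots,h$, read the classical registers, which include the name $R_t$ and the flag $b_t$. Measure the token in the bases given by the vertex $(t-1,R_{t-1})$.

On copy $m=h+1$, read the indicator bits and measure all locks whose keys have been seen. If one of these lockers is selected in the last copy, output $0$. This has probability at most $Lh/B^2=o(1)$, and it depends only on the selections.

Otherwise all $h$ openings can be unmasked, and the $h$ values of $\phi$ can be decoded. By Eq. (C2), the sum of these values and of the flags $b_t$ telescopes to $z(0)+e'$, where $e'$ belongs to copy $h$. Output $-1$ raised to this sum. On records that cannot arise from any $\Sigma$, use default bases and the score $0$.

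This protocol depends only on $n$ and $m$, and it uses single-qubit Pauli measurements chosen from earlier copies. Its value is
$$f(\Sigma)=(-1)^{z(0)}\,2\epsilon\,(1-o(1)). \tag{C3}$$

### 5. Reduction to the tree

Suppose that a single-copy estimator has accuracy $\epsilon$ on all pure states and uses $N\le B$ noisy copies. We call the measurement of one copy a round.

**Step 1: passing to mixed states.** Draw the secret, and then draw $\psi$ from Lemma 5. Put $\eta=B^22^{-n/2}$. The quantities $f(\psi)$ and $f(\psi)^2$ are values of single-copy protocols on at most $2m\le B$ copies. Their means are thus within $2\eta$ of $f(\Sigma)$ and $f(\Sigma)^2$, which gives $\mathbb E(f(\psi)-f(\Sigma))^2\le6\eta$.

Since $\epsilon\ge1/B$, we have $|f(\psi)-f(\Sigma)|\le\epsilon/2$ with probability $1-o(1)$. By Eq. (C3), the sign of the estimate then reveals $z(0)$ with probability at least $2/3-o(1)$. Absorb $\mathcal N_p$ into the measurements and apply Lemma 5 again. The same success probability, up to $o(1)$, is achieved on copies of $\mathcal N_p(\Sigma)$.

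On these copies, the noise replaces the flag by $b+e$, where $e$ is an independent bit with $\mathbb E(-1)^e=\theta$.

**Step 2: erasing locks whose keys have not appeared.** Condition on the selections in all rounds. Call a locker *sealed* in round $j$ if it is not selected in any of the rounds $1,\dots,j$. Replace the locks of sealed lockers by maximally mixed states, one lock at a time and in the order of the rounds.

Consider one replacement, of a lock with key $K$ in round $j$, and condition on the rest of the secret. The earlier copies no longer depend on $K$. The rest of copy $j$ does not depend on $K$ either, and it can be treated as an ancilla of the POVM. Lemma 4 therefore bounds the change in the joint law of $K$ and the first $j$ outcomes. Later rounds apply the same stochastic map to these variables in both experiments.

The total change is at most $BL\lambda2^{-\ell}=O(\ell^6/B)=o(1)$.

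**Step 3: the opening arrives after the measurement.** A given locker is selected for the first time in round $j\le B$ with probability at least $1/(eB)$, where $e$ here is Euler's number. So every round selects some locker for the first time, except with probability $B\exp(-\ell/e)=o(1)$.

On this event the experiment of Step 2 is simulated exactly by a player in the following game. *In each round the player receives $R$, the noisy flag and the token. The player measures the token and is then told $\kappa$.*

The player draws the keys and selections privately, and maintains $W_a$ for every locker selected in an earlier round. This is enough to prepare all the key and lock registers. The contents of the newly selected lockers have not been used before, so the masked opening is uniform and independent of the token, of $\kappa$ and of the past. The player draws it at random and applies the estimator's POVM. After receiving $\kappa$, the player draws the new contents uniformly subject to agreement with the masked opening.

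**Step 4: one classical query per round.** Apply Lemma 3 in each round, conditionally on the past, on $P,R,b,e,e'$ and on the player's coins. The total change is $O(1/B)$.

The player is now classical. It sees $R$ and $b+e$, chooses a vertex $v=(t,u)$, and receives $\phi(v)$. The bit $b+e$ is uniform and independent of $e$, so it can be treated as a private coin. By Eq. (C2), the answer is equivalent to
$$z(v)+z(t+1,R)+e\quad(t<h-1),\qquad\qquad z(v)+e'+e\quad(t\ge h-1). \tag{C4}$$

Including the root $0$, the game involves at most $2B+1=D$ labels. We may therefore take all labels to be independent. With probability $1-O(1/B)$, each name $R$ differs from the names of all vertices involved in earlier rounds. At this cost we may treat every child $(t+1,R)$ as a new vertex with a fresh uniform label.

**Step 5: the tree.** A vertex now acquires a parent only when it is created. The vertices form a forest whose components never merge. Components that do not contain the root are independent of the root's component, so the player can simulate them privately.

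For $v$ in the root's component, let $a(v)$ be the sum of the answers along the path from the root. Define the spin $\sigma_v=(-1)^{z(v)+a(v)}$. There are two kinds of query in Eq. (C4).

- A query at level $t<h-1$ creates a child of spin $\sigma_v(-1)^e$. Its answer is uniform and independent of $e$ and of the past, because the child's label is fresh.
- A query at level $h-1$ reveals exactly $\sigma_v(-1)^{e+e'}$. We regard this as the spin of a new leaf at depth $h$.

The player is thus a strategy for Lemma 1 on the $B$-ary tree, with $\theta'=\beta\theta\le1/2$ and $T\le N$.

For large $n$ it guesses the uniform root spin with probability at least $2/3-o(1)\ge5/8$. So $\mathsf P_+$ and $\mathsf P_-$ are at distance at least $1/4$. Pinsker's inequality, Lemma 1 and the bound $\operatorname{artanh}\theta'\le\frac43\theta'$ give
$$\frac18\le\mathrm{KL}(\mathsf P_+\|\mathsf P_-)\le\frac83\beta^2\theta^{2h}N=\frac{32}3\,\epsilon^2\gamma^{-2h}N.$$
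Therefore $N\ge\frac3{256}\gamma^{2h}/\epsilon^2\ge\gamma^{2m-2}/(100\epsilon^2)$. ∎
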